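# Short Proofs for Bandwidth Fee Mechanisms: Validator-User Impossibility and Greedy Routing with an Attestation Check

Claude

*Autonomous unpublished manuscript*

## Abstract

Fassman, Kelkar, Marsh and Wu (2026) introduced bandwidth fee mechanisms (BFMs), which pay validators to disseminate transactions before consensus. Their main result on a single strategic validator has two halves: a greedy-route mechanism deters every individual deviation, and no non-trivial BFM can also deter a validator acting together with a user. We give short, self-contained proofs of both halves, one of which needs a correction.

- We prove the validator-user impossibility at full strength, for all randomized BFMs. Two incentive constraints and a telescoping sum replace the reduction to MPC-assisted transaction fee mechanisms and the theorem it invokes.
- We prove that the greedy-route mechanism is incentive compatible for every user and validator, provided that a validator is rewarded only after completing its attestations as well as its source work. One lemma and one chain of inequalities handle all validator deviations at once.
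- The original paper treats this attestation check as optional. We show with three validators that its theorem is false when the check is omitted.

## 1 Introduction

Transaction fee mechanisms (TFMs) [Rou21, CS23] sell space in a block. The bandwidth fee mechanisms of Fassman, Kelkar, Marsh and Wu [FKMW26] price an earlier step, in which a source validator forwards a transaction to $k$ attesters and gathers their signatures. A planner chooses these routes from the users' bids and from the costs and capacities that validators report.

Three incentive requirements involve at most one strategic validator. *User incentive compatibility* (UIC) forbids profitable deviations by one user. *Validator incentive compatibility* (1-VIC) does the same for one validator, and *side-contract proofness* ($(1,1)$-SCP) for one validator together with one user. According to Theorems 1.2 and 1.3 of [FKMW26], the first two can be met together, but all three cannot.

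**The existing proofs.** We know of no proofs of these theorems other than the original ones. The impossibility is obtained by converting a BFM into an MPC-assisted TFM and applying the zero-revenue theorem of Shi, Chung and Wu [SCW23, Theorem C.5], which builds on Myerson's payment characterization [Mye81]. The proof of 1-VIC removes the components of a deviation one at a time, through six claims and lemmas [FKMW26, 6.4–6.9].

### 1.1 Our Contributions

Our proofs invoke no earlier result.

**Impossibility against a validator-user coalition.** A BFM is *non-trivial* if it routes a transaction with positive probability on some input. The following is Theorem 1.2 of [FKMW26].

**Theorem 1.1** (Validator-user impossibility). *Suppose that cost functions are strictly increasing and positive on positive loads. Then no non-trivial BFM, deterministic or randomized, satisfies UIC, 1-VIC and $(1,1)$-SCP.*

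Our proof needs no auxiliary model, payment formula or monotonicity of the allocation. It also uses no fake bids, false capacities or deviations in dissemination.

**Greedy-route posted-price BFM.** This mechanism charges a base fee $b$ per finalized transaction and rewards work at rate $\tau$. As specified in [FKMW26, Section 6.1], it withholds the reward of a validator who fails to finish its source work. A footnote there offers the option of checking attestations too, and describes it as unnecessary in the basic model. We call this option the *attestation check*. It has no effect on honest executions.

**Theorem 1.2** (Incentive compatibility). *Let $m\ge3$ and $0<\tau<b$, with any cost shapes and priority rule allowed by the model.*

1. *With the attestation check, the greedy-route mechanism satisfies UIC and 1-VIC.*
2. *Without the check, it satisfies UIC, and no validator profits from a deviation in which all of its routed fake bids are finalized.*

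Part 1 is Theorem 1.3 of [FKMW26], with the same parameters and the full strategy space, but with the check switched on. We do not prove 1-VIC without the check, because that statement is false.

**Proposition 1.3** (Failure without the check). *Let $m=3$, $k=2$, $b=10$ and $\tau=1$, and omit the attestation check. There are concave cost shapes for which the mechanism violates 1-VIC under every priority rule. Under uniformly random priority, it violates 1-VIC even for linear costs.*

We do not revisit the two-validator impossibility of [FKMW26], which already follows from a single deviation, or the results there on throughput and price dynamics.

### 1.2 Additional Related Work and Future Directions

**Zero miner revenue.** The idea behind Lemma 4.1 is due to Chung and Shi [CS23]. They lower the bids to zero one at a time and control the miner's revenue through small changes of a bid, using Myerson's lemma. Their footnote 5 records a reviewer's first-order argument for differentiable utilities. Our lemma is a one-sided, finite-difference form of this reasoning, applied directly to a validator. The concluding step, in which a cheap validator overstates its cost, comes from [FKMW26].

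**Greedy allocation.** Charging extra routes to the fees of fake bids also comes from [FKMW26, Claim 6.5]. Our Lemma 5.1 replaces their separate analyses of low and high capacity reports. It rests on the familiar principle that deleting unchosen options leaves a choice unchanged. This principle appears as independence of irrelevant alternatives in bargaining [Nas50] and as irrelevance of rejected contracts in matching [AS13]. Loser-independence [CG09] is a related property of packing algorithms.

**Fake transactions that fail.** Wadhwa, Yaish, Zhang and Nayak [WYZN26] study fake transactions that deliberately under-execute in order to influence fees in parallel execution. The deviation in Proposition 1.3 is similar in spirit, but takes place during dissemination.

**Future directions.** Under the attestation check, a source that drops a transaction deprives its attesters of their rewards. The source gains nothing by this, but it would be useful to have a 1-VIC rule that also protects validators from one another's faults.

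## 2 Technical Overview

**Impossibility.** A validator whose reported cost is reimbursed can earn a positive amount by exaggerating that cost. Under 1-VIC it must therefore earn a positive amount honestly. However, UIC and SCP together bound its gain from a bid increase by the size of the increase times the change in the user's finalization probability. Summed over many small increases, this bound tends to zero. So the validator earns no more than when all bids are zero, and then there is no money to pay it.

**Greedy routing.** We compare an arbitrary deviation directly with honest play. Suppose there are $n$ real eligible bids, and cut the list of accepted routes after its first $n$ entries. The reward from routes after the cut is covered by the validator's own fake-bid fees. Its load before the cut is at most its honest load. Otherwise, reporting exactly that load as its capacity would reproduce two different runs.

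**The role of the check.** This accounting requires that routed fake bids actually pay. Without the check, an attester can cancel its own fake transaction by withholding a signature, and still collect a reward for its other work.

## 3 Models and Definitions

We recall the single-round model of [FKMW26]. Write $[m]=\{1,\dots,m\}$ and $a^+=\max\{a,0\}$.

### 3.1 The Bandwidth Fee Game

**Players.** Each user has one transaction and a private value for it, which may be any non-negative real. Validator $i\in[m]$ has a private capacity $\mathsf{cap}_i^*$ and a private cost scalar $c_i^*$, which may be any positive real. Spending $x$ units of bandwidth costs it $c_i^*g_i(x)$. The *shape* $g_i$ is public and strictly increasing, with $g_i(0)=0$.

**Routes.** Fix $1\le k<m$. A route $R=(s;A)$ has a source $s\in[m]$ and a set $A\subseteq[m]\setminus\{s\}$ of $k$ attesters. Its weight $w_i(R)$ is $k+1$ if $i=s$, is $1$ if $i\in A$, and is $0$ otherwise. The *load* $\beta_i$ is the sum of $w_i(R)$ over all routed transactions.

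**Mechanism.** Validators report pairs $(c_i,\mathsf{cap}_i)$ and users submit bids. The planner gives each bid at most one route, and the validators disseminate. A routed transaction is finalized if all members of its route behave honestly. Payments and rewards $r_i$ are then computed. All rules may be randomized. Under honest dissemination, a BFM must meet two conditions.

- *Individual rationality.* A finalized bid pays between zero and its amount, and other bids pay nothing. Each validator has $\beta_i\le\mathsf{cap}_i$ and $\mathbb E[r_i]\ge c_i\,\mathbb E[g_i(\beta_i)]$.
- *Budget feasibility.* The rewards sum to at most the total payment.

**Strategies and utilities.** Honest players report truthfully, inject nothing and carry out their assignments. A strategic player may misreport and may inject fake bids, which have no value to it. A strategic validator may also deviate in dissemination, for example by refusing to sign.

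A user's utility is its value if its real transaction is finalized, minus all its payments. A validator's utility is its reward, minus the true cost of the bandwidth it spends, minus the payments of its fake bids. A validator that spends more than $\mathsf{cap}_i^*$ crashes and has utility $-\infty$.

### 3.2 Incentive Compatibilities

A BFM is *incentive compatible against* a set of players if, for every profile of true types, honest play maximizes their total expected utility when everyone else is honest. UIC, 1-VIC and $(1,1)$-SCP require this for every single user, every single validator and every validator-user pair, respectively.

## 4 Impossibility under Validator-User Coalitions

**Lemma 4.1.** *In a BFM satisfying UIC and $(1,1)$-SCP, every validator has non-positive expected utility under honest play, for every profile of types.*

*Proof.* Fix the validators' types, a validator $i$, a user $u$ and the other users' values. Suppose that $u$ bids $t$ and everyone else is honest. Let $x(t)\in[0,1]$ be the probability that $u$'s transaction is finalized, $p(t)$ its expected payment, and $\mu(t)$ the expected utility of $i$. These are finite by individual rationality and budget feasibility.

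Let $0\le s<t$. By UIC, a user of value $t$ does not gain by bidding $s$. By SCP, the pair $\{i,u\}$ does not gain when a user of value $s$ bids $t$. That is,

$$
\begin{aligned}
t\,x(t)-p(t)&\ \ge\ t\,x(s)-p(s),\\
s\,x(s)-p(s)+\mu(s)&\ \ge\ s\,x(t)-p(t)+\mu(t).
\end{aligned}
$$

Adding them cancels the payments:

$$
\mu(t)-\mu(s)\le (t-s)\bigl(x(t)-x(s)\bigr).
$$

For $v>0$, sum this over $N$ equal subintervals of $[0,v]$ to get

$$
\mu(v)-\mu(0)\le \frac vN\bigl(x(v)-x(0)\bigr)\le\frac vN .
$$

Since $N$ is arbitrary, $\mu(v)\le\mu(0)$.

Applying this to each user in turn shows that $i$'s utility is at most its utility when all bids are zero. In that case nobody pays. The expected rewards are non-negative and sum to at most zero, so they all vanish, and $i$'s utility is at most zero. ∎

*Proof of Theorem 1.1.* Suppose that a non-trivial BFM satisfies UIC and $(1,1)$-SCP. Choose reports and bids under which some validator $i$ has positive load with positive probability, so that $G:=\mathbb E[g_i(\beta_i)]>0$. Let these reports and bids be the true types, except that $i$'s true cost scalar is $c_i/2$.

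By Lemma 4.1, honest play gives $i$ at most zero. If $i$ reports $c_i$ and is otherwise honest, individual rationality ensures that it does not crash and earns at least $c_iG-(c_i/2)G>0$. Hence 1-VIC fails. ∎

## 5 Greedy-Route Posted-Price Mechanism

### 5.1 The Mechanism

As in [FKMW26], transactions are ranked by a *priority rule* that users cannot manipulate, such as time of receipt or a random order. Once its random seed is fixed, a user cannot move its real transaction ahead of anyone else's by changing its bid or injecting further bids.

> **Greedy-Route Posted-Price** [FKMW26], with parameters $0<\tau<b$.
>
> **Allocation.** A bid is *eligible* if it is at least $b$. The *effective capacity* $z_j$ of validator $j$ is $\mathsf{cap}_j$ if $c_j<\tau$, and $0$ otherwise. List the routes lexicographically, source first. Start at the first route with all loads zero. While an unrouted eligible bid remains and the list is not exhausted, test the current route $R$:
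>
> $$\beta_j+w_j(R)\le z_j\quad\text{for all }j\in[m],\tag{1}$$
>
> $$\tau\sum_{j\in[m]}\bigl(g_j(\beta_j+w_j(R))-g_j(\beta_j)\bigr)\le b.\tag{2}$$
>
> If both hold, *accept* a copy of $R$: give it to the next eligible bid in priority order, update the loads and stay at $R$. Otherwise move to the next route.
>
> **Dissemination.** Each source receives its transactions and sends them to their attesters. An attester signs only a transaction that it has received and that the planner assigned to it and to that source.
>
> **Payment.** Each finalized transaction pays $b$.
>
> **Reward.** Let $\hat\beta_i\le\beta_i$ be the part of $i$'s load that comes from finalized transactions. Validator $i$ receives $\tau g_i(\hat\beta_i)$ if every transaction assigned to it as source is finalized, and nothing otherwise.
>
> **Attestation check** (if used). Validator $i$ also receives nothing unless every transaction assigned to it as attester is finalized.

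Under honest dissemination, both versions pay $r_i=\tau g_i(\beta_i)$. They are individually rational by (1) and the thresholds $b$ and $\tau$. Summing (2) over the accepted copies gives budget feasibility.

We use two immediate facts.

- **(Prefix)** The sequence of accepted copies depends on the bids only through the number $n$ of eligible ones. It consists of the first $n$ copies accepted under unlimited demand, or all of them if there are fewer.
- **(Spending)** If the other validators are honest and $i$ finishes its source work, then $i$ spends at least $\beta_i$. It must receive each sourced transaction and send it $k$ times, and the model charges an attester for receiving a transaction whether or not it signs.

### 5.2 Incentive Compatibility

Fix a validator $i$ and the other validators' reports. Let $W_n(z)$ be the final load of $i$ when its effective capacity is $z$ and there are $n$ eligible bids. By (1), $W_n(z)\le z$. The next lemma says that, among loads that fit in a given capacity, reporting that capacity obtains the largest.

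**Lemma 5.1.** *If $W_n(z)\le z^*$, then $W_n(z)\le W_n(z^*)$.*

*Proof.* Lowering $i$'s capacity to any value that is still at least its final load leaves a run unchanged. Indeed, step by step, every failed test still fails. Every passed test still passes, because the load it produced was at most the final load.

Let $y=W_n(z)$, and suppose that $W_n(z^*)<y$. Then $y$ is at most both capacities $z$ and $z^*$, and at least both final loads. So both runs equal the run with capacity $y$, although their final loads differ. This is a contradiction. ∎

*Proof of Theorem 1.2.* Fix all random choices of the priority rule and of the deviating player. We compare utilities outcome by outcome.

**Users.** Let $M$ be the number of copies accepted under unlimited demand. Consider a user of value $v$ who, under honest play, has $a$ eligible bids ranked ahead of it. No deviation reduces $a$. By (Prefix), its real transaction can be routed only if $a<M$, and it then pays $b$. Its utility is therefore at most $(v-b)^+$ if $a<M$, and at most $0$ otherwise. Honest bidding attains this bound.

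**Validators.** Let $n$ be the number of real eligible bids. The honest utility of validator $i$ is

$$
U=(\tau-c_i^*)^+\,g_i\bigl(W_n(\mathsf{cap}_i^*)\bigr)\ \ge\ 0 .
$$

Consider any deviation. Let $z$ be its effective capacity, $\beta$ the load assigned to $i$, and $F$ the number of $i$'s fake bids that are routed. If $i$ crashes or forfeits its reward, its utility is at most $0\le U$, so assume that neither happens. By (Spending), $i$ spends at least $\beta$, and so $\beta\le\mathsf{cap}_i^*$.

All $F$ routed fake bids are finalized. In part 2 this is the hypothesis. In part 1, transactions whose routes contain $i$ are finalized because $i$ keeps its reward, and all other routes have only honest members. Thus $i$ pays $bF$.

Let $y=W_n(z)$. By (Prefix), this is $i$'s load from the first $n$ accepted copies, so $y\le\beta\le\mathsf{cap}_i^*$. At most $n+F$ copies are accepted in total. Each raises $\tau g_i$ by at most $b$, since all terms of (2) are non-negative. Hence $\tau g_i(\beta)\le\tau g_i(y)+bF$, and the utility of $i$ is at most

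$$
\tau g_i(\beta)-bF-c_i^*g_i(\beta)\ \le\ (\tau-c_i^*)\,g_i(y)\ \le\ U .
$$

The last step uses $y\le W_n(\mathsf{cap}_i^*)$, which is Lemma 5.1. ∎

### 5.3 Failure without the Attestation Check

*Proof of Proposition 1.3.* Let the capacities be $(4,4,2)$ and let every cost scalar be $0.1$. All reports are truthful. The first two routes are $R^1=(1;\{2,3\})$ and $R^2=(2;\{1,3\})$. One copy of $R^1$ gives loads $(3,1,1)$. A second copy would violate (1), whereas adding $R^2$ gives loads $(4,4,2)$. So, provided that (2) holds, the first eligible bid gets $R^1$ and the second gets $R^2$.

**Every priority rule.** Take $g_1(x)=g_3(x)=x/10$ and $g_2(x)=8\sqrt x$. The left side of (2) is $0.3+8+0.1=8.4$ for $R^1$, and then $0.1+8+0.1=8.2$ for $R^2$. Both are below $b=10$.

Suppose that no real bid is eligible, so that validator 2 has honest utility $0$. Let it inject two eligible fake bids. It refuses to sign the one routed along $R^1$, which is therefore neither finalized nor charged. It disseminates the other honestly, which completes its source work with $\hat\beta_2=3$. It spends four units and pays one fee, so its utility is

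$$
8\sqrt3-0.1\cdot 8\sqrt4-10\ >\ 2.2 .
$$

**Linear costs.** Take $g_j(x)=x$ for all $j$, so that (2) always holds, and let there be one real eligible bid. Under honest play, validator 2 attests on $R^1$ and earns $0.9$. Let it inject one eligible fake bid, which it never signs or forwards, and handle the real transaction honestly.

If the fake bid is ranked first, validator 2 becomes the source of the real transaction and earns $3-0.4=2.6$. If it is ranked second, validator 2 forfeits its reward after receiving two transactions and earns $-0.2$. Under uniformly random priority, its expected utility is $1.2>0.9$. ∎

**Remark 5.2.** The gap in the original proof is in [FKMW26, Claim 6.4], which asserts that honest dissemination is optimal once reports and fake bids are fixed. The utility compared there omits the payments of the fake bids. Those payments depend on dissemination, because only finalized transactions are charged.
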